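# Sharp generalization bounds for algorithm configuration under random offsets: The price of average-case dual approximability

Claude

*Autonomous unpublished manuscript*

## Abstract

Parameters that are tuned on sample instances can overfit. Balcan, Sandholm, and Vitercik (2020) controlled this overfitting when performance, viewed as a function of the parameters, is close to a simple function in the $L^\infty$-norm. They showed that closeness in the $L^p$-norm, $p<\infty$, does not suffice in the worst case, and asked whether it suffices under a realistic assumption.

We answer this question for piecewise-constant performance with $d$ parameters and $t$ boundary hyperplanes, assuming that each instance shifts the parameters by a random offset of bounded density. Suppose that $j$ hyperplanes achieve $L^p$-error $j^{-\alpha}$ for every $j$. As $t\to\infty$ with the other quantities fixed, the worst-case number of samples needed for all parameter settings to generalize to within $\epsilon$ is
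$$(1+o(1))\,\frac{d\,\ln\ln t}{\epsilon\,\ln(1+\alpha p)}.$$
Counting pieces gives a bound of order $\ln t$. For every other approximation rate, we determine the asymptotic sample complexity to within a factor of two. An exponential rate gives order $\ln^* t$, and no positive rate removes the dependence on $t$. We also show that branch-and-bound attains the formula above, with $d=1$ and $\ln n$ in place of $\ln\ln t$, on randomly scaled integer programs with $n$ binary variables.

## 1 Introduction

A small change to the parameters of a combinatorial algorithm can alter one early decision and, with it, the rest of the run. On a fixed instance, performance is therefore often a piecewise-constant function of the parameters with very many pieces. This function is called the instance's *dual function*. If there are $t$ boundaries between pieces, then on the order of $\ln t$ training instances ensure that every parameter setting performs about as well in expectation as it does on the training set. For branch-and-bound, $t$ can be exponential in the number of variables.

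Balcan et al. (2020) showed that if the duals are uniformly close to functions with few pieces, then $t$ disappears from the bound. Uniform closeness is a demanding requirement, since one narrow dip violates it. They also showed that closeness on average over the parameters is not a substitute in the worst case. Their paper ends by asking what can be proved, under realistic assumptions, when the approximation error is small in expectation over the instance and over a prior on the parameters.

Average-case approximation fails most simply when all instances are complicated in the same tiny region of the parameter space. We study a model that excludes this coincidence: each instance shifts its dual by its own random offset. Such offsets arise naturally. In one of the experiments of Balcan et al. (2020), the parameter mixes two branching rules, one linear and one quadratic in the objective. Multiplying the objective by a random price level shifts the log-odds of the mixture by a random amount.

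**Our contributions.** Suppose the duals are piecewise-constant with $t$ boundary hyperplanes, are randomly offset, and can be approximated to $L^p$-error $\gamma(j)$ using $j$ hyperplanes. We show that the sample complexity is governed by the number $H(t)$ of times the map
$$j\ \longmapsto\ j/\gamma(j)^p$$
must be applied to get from a constant to $t$. As $t\to\infty$ with everything else fixed, the worst-case sample complexity is within a factor $2+o(1)$ of $dH(t)/\epsilon$. Under a mild regularity condition on $\gamma$, the ratio tends to one (Theorem 4.1). This gives the following values.

| $L^p$-error with $j$ hyperplanes | Sample complexity, up to $1+o(1)$ |
|---|---|
| $(1+\ln j)^{-\alpha}$ | $\dfrac{d}{\epsilon}\cdot\dfrac{\ln t}{\alpha p\ln\ln t}$ |
| $j^{-\alpha}$ | $\dfrac{d}{\epsilon}\cdot\dfrac{\ln\ln t}{\ln(1+\alpha p)}$ |
| $e^{-(\ln j)^2}$ | $\dfrac{d}{\epsilon}\cdot\dfrac{\ln\ln\ln t}{\ln 2}$ |
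| $e^{-j}$ | $\dfrac{d}{\epsilon}\cdot\ln^* t$ |

Here $\ln^*$ is the iterated logarithm. A polynomial rate, even in $L^1$, thus improves exponentially on counting pieces. However, $H(t)$ is unbounded for every positive rate and every finite $p$, so the $t$-free guarantee of the $L^\infty$-norm is never recovered.

These lower bounds are attained by a real algorithm. We consider branch-and-bound with the two branching rules above, a randomly scaled objective, and a cap on tree size that is superlinear in $n$ and at most $2^{n/3}$. At rate $j^{-\alpha}$, its worst-case sample complexity on programs with $n$ binary variables is $(1+o(1))\ln n/(\epsilon\ln(1+\alpha p))$ (Theorem 4.4). The hard distribution consists of rescalings of a single integer program.

Like the guarantees of Balcan et al. (2020), our results concern all parameter settings at once, and so apply to any configuration procedure. Our lower bounds are lower bounds on guarantees of this kind. A particular procedure, such as one that optimizes a coarse approximation of the duals, may need fewer samples.

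**Related research.** Gupta and Roughgarden (2017) formulated algorithm configuration as a learning problem. Bounds based on piecewise structure were given for branching by Balcan et al. (2018a) and in general by Balcan et al. (2021). Nguyen and Nguyen (2026) give upper and lower bounds for piecewise-polynomial objectives. These bounds grow with the logarithm of the number of boundaries.

Random perturbations in the spirit of Spielman and Teng (2004) have been used to spread out the discontinuities of the duals (Gupta and Roughgarden, 2017; Balcan et al., 2018b). The resulting dispersion bounds depend on the logarithm of the scale at which discontinuities separate, which in general again gives $\ln t$. Sharma (2026) uses perturbations to bound the number of pieces for particular algorithms. An offset leaves the number of pieces essentially unchanged.

The closest probabilistic work concerns maxima of binomial variables. Cohen and Kontorovich (2023) and Blanchard and Voráček (2024) treat independent coordinates. There, rare events contribute the logarithm of their number divided by the logarithm of their inverse probability, and $H(t)$ can be viewed as a multiscale version of that ratio. Blanchard et al. (2024) give covering-number conditions for convergence with correlated coordinates, along with counterexamples. Our upper bound begins with standard chaining (see Talagrand, 2014). The new step, which yields the exact constant, is a packing inequality that treats all levels of the chain together (Lemma A.1).

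Our lower bound uses nested intervals, as in the classical proof that sine functions have infinite VC dimension. Infeasible programs with large trees go back to Jeroslow (1974) and were used for configuration by Balcan et al. (2018a). Sharma (2026) proves computational hardness by encoding decision sequences in one parameter. His branch-and-bound construction, like ours, holds free variables at $1/2$. It uses a purpose-built node selection policy, whereas ours works under any node selection policy.

## 2 Notation and background

### 2.1 Problem definition

The parameter space is $\mathcal R=[0,1]^d$. The cost of running the algorithm with parameters $r\in\mathcal R$ on an instance $x$ is $f_r(x)\in[0,1]$. For a distribution $\mathcal D$ over instances, the *generalization error* is
$$\Delta_N=\mathop{\mathbb E}_{x_1,\dots,x_N\sim\mathcal D}\ \sup_{r\in\mathcal R}\left|\frac1N\sum_{i=1}^Nf_r(x_i)-\mathop{\mathbb E}_{x\sim\mathcal D}f_r(x)\right|.$$
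The *sample complexity* of a family of configuration problems at accuracy $\epsilon$ is the least $N_0$ such that $\Delta_N\le\epsilon$ for all $N\ge N_0$ and all problems in the family.

We use one standard consequence of symmetrization and the lemma of Massart (2000). If a class of $[0,1]$-valued functions produces at most $M$ distinct vectors of values on every sample of size $N$, then its generalization error is at most
$$2\sqrt{2\ln(2M)/N}.\tag{1}$$

### 2.2 Integer programming algorithm configuration

We follow the model of Balcan et al. (2020). An integer program (IP) maximizes a linear objective with coefficient vector $c$ subject to linear constraints. Some of its variables are binary and the rest are continuous. We assume that the value of its LP relaxation is bounded above.

Branch-and-bound (B&B) repeatedly selects a leaf, depth-first or best-first, and splits it by fixing a binary variable to 0 and to 1. It discards a leaf whose relaxation is infeasible, has an integral optimum, or cannot beat the best solution found so far. The cost of a run is the number of nodes, capped at $\kappa$ and divided by $\kappa$.

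The two *gains* of a variable at a node are the decreases in LP value in its two children. An infeasible child is assigned a gain larger than $\|c\|_1$, which we take to be $2\|c\|_1$. For a variable with gains $a\le b$, define
$$\mathtt{score}_A=\tfrac56a+\tfrac16b,\qquad \mathtt{score}_P=\max\{a,10^{-6}\}\cdot\max\{b,10^{-6}\}.$$
With parameter $r$, B&B branches on the free variable that maximizes $e^r\,\mathtt{score}_P+\mathtt{score}_A$. This is a convex combination of the two rules, parameterized by its log-odds. Ties go to the variable of lowest index.

We adopt two conventions about scale. The tolerance $10^{-6}$ is measured in the units of the objective and is rescaled with it. Ties among nodes or among optimal LP solutions are broken by fixed rules that ignore the scale. Multiplying the objective by $e^\theta$ then turns each score into
$$e^\theta\left(e^{r+\theta}\,\mathtt{score}_P+\mathtt{score}_A\right).$$
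Hence the scaled IP at parameter $r$ produces the same tree as the original IP at parameter $r+\theta$.

## 3 Dual functions

The dual function of an instance $x$ is $f_x^*(r)=f_r(x)$. A *face* of a hyperplane arrangement is a maximal set of points that have the same position (above, on, or below) relative to every hyperplane. A *$j$-step function* is a $[0,1]$-valued function that is constant on each face of some arrangement of at most $j$ hyperplanes. When $d=1$, it is a piecewise-constant function with at most $j$ breakpoints.

A *rate* is a nonincreasing function $\gamma:[1,\infty)\to(0,1]$ that tends to zero. The prior $\mathcal P$ is the uniform distribution on $[0,2]^d$.

**Definition 3.1 (Admissible problem).** Fix $p\in[1,\infty)$, $\rho\ge1$, and a rate $\gamma$. A configuration problem is *$t$-admissible* if its instances are pairs $x=(\omega,\theta)$ with the following properties.

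1. *Piecewise structure.* Each base instance $\omega$ has a $t$-step function $\phi_\omega$ on $[0,2]^d$, and $f_x^*(r)=\phi_\omega(r+\theta)$.
2. *Random offset.* Given $\omega$, the offset $\theta\in[0,1]^d$ has density at most $\rho$.
3. *Average-case approximability.* For every integer $j\ge1$ there are $j$-step functions $\psi_{j,\omega}$ with
$$\mathop{\mathbb E}_{\omega,\ u\sim\mathcal P}\left|\phi_\omega(u)-\psi_{j,\omega}(u)\right|^p\le\gamma(j)^p.$$

The distribution of $\omega$ is arbitrary. All hyperplanes and values may depend on $\omega$ in any measurable way. We write $N^*(\epsilon,t)$ for the sample complexity of the family of $t$-admissible problems.

It is convenient to express the rate on a logarithmic scale. For $\lambda\ge0$, let
$$\ell(\lambda)=p\ln\frac1{\gamma(e^\lambda)}.$$
This function is nondecreasing and tends to infinity.

**Definition 3.2 (Iteration count).** Fix $\lambda_0$ with $\ell(\lambda_0)\ge1$, and let $\lambda_{k+1}=\lambda_k+\ell(\lambda_k)$. Then $H(t)$ is the number of indices $k\ge0$ with $\lambda_k<\ln t$.

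The map $\lambda\mapsto\lambda+\ell(\lambda)$ is increasing, so a different choice of $\lambda_0$ changes $H(t)$ by $O(1)$. Every $\lambda_k$ is finite, so $H(t)\to\infty$.

## 4 Learnability and average-case approximability

This section establishes the following theorem. Section 4.1 gives the upper bound, Section 4.2 treats integer programming, and Section 4.3 gives the general lower bound. Appendix A.3 combines the two bounds.

**Theorem 4.1.** *Fix $d\ge1$, $p\in[1,\infty)$, $\rho\ge1$, a rate $\gamma$, and $\epsilon\in(0,1)$. As $t\to\infty$,*
$$\left(\tfrac12-o(1)\right)\frac{dH(t)}{\epsilon}\ \le\ N^*(\epsilon,t)\ \le\ (2+o(1))\frac{dH(t)}{\epsilon}.$$
*If $\ell$ is convex for all large $\lambda$, or if $\ell(\lambda)=o(\lambda)$, then*
$$N^*(\epsilon,t)=(1+o(1))\frac{dH(t)}{\epsilon}.$$

For $\gamma(j)=j^{-\alpha}$ we have $\lambda_{k+1}=(1+\alpha p)\lambda_k$, so $H(t)=\ln\ln t/\ln(1+\alpha p)+O(1)$. The other rows of the table in Section 1 correspond to $\ell(\lambda)=\alpha p\ln(1+\lambda)$, $p\lambda^2$, and $pe^\lambda$.

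### 4.1 Generalization guarantees

Our upper bound holds at every sample size. It is stated in terms of a weight function $w$ that gives each step $[\lambda,\lambda+\ell(\lambda)]$ mass at least one. The total mass $\|w\|_1$ plays the role of $H(t)$.

**Theorem 4.2.** *Let $\eta\in(0,1/4]$, let $s_0$ be an integer with $e^{\eta ps_0}\ge2^d4^p\rho$, and let $J$ be the least power of two with $\gamma(J)\le e^{-s_0}$. Let $w:[0,\infty)\to[0,\infty)$ be nonincreasing and integrable, with*
$$\int_\lambda^{\lambda+\ell(\lambda)}w\ \ge1\tag{2}$$
*for all $\lambda\in[\ln J,\ln t)$. Then for every $t$-admissible problem and every $N\ge2$,*
$$\Delta_N\le\frac{1+\eta}{1-3\eta}\cdot\frac{d\|w\|_1}{N}+C\sqrt{\frac{d\ln(NJ)}N}+C\,(1+w(0))\left(\frac{e^{-\eta s_0}}\eta+\frac{d\ln(Nd/\eta)}N\right),$$
*where $C$ is an absolute constant.*

*Proof sketch.* The $J$-step approximations generalize by (1). It remains to count the sampled instances whose duals are far from these approximations at a common parameter $r$. Each such instance has a scale $\lambda$ at which two successive approximations disagree at $r$. The region of disagreement is cut out by about $e^\lambda$ hyperplanes and contains a fixed point with probability about $e^{-\ell(\lambda)}$. Assign the instance the interval $[\lambda,\lambda+\ell(\lambda)]$. We show that, simultaneously for all $r$, these intervals cover each initial segment of $[0,\infty)$ at most about $d$ times on average. Integrating against $w$ bounds their number by about $d\|w\|_1$. The full proof is in Appendix A.1. ∎

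**Corollary 4.3.** *Let $\gamma(j)=j^{-\alpha}$ and $\eta'>0$. There is a constant $C'$, depending only on $d,p,\rho,\alpha,\eta'$, such that for all $t\ge3$ and $N\ge2$, every $t$-admissible problem satisfies*
$$\Delta_N\le(1+\eta')\frac{d\ln\ln t}{N\ln(1+\alpha p)}+C'\sqrt{\frac{\ln N}N}.$$

*Proof.* Let $w(\lambda)=1/(\max\{\lambda,1\}\ln(1+\alpha p))$ for $\lambda<(1+\alpha p)\ln t$, and let $w=0$ afterwards. It satisfies (2) on $[1,\ln t)$, and $\|w\|_1=\ln\ln t/\ln(1+\alpha p)+O(1)$. Apply Theorem 4.2 with $\eta$ small and with $s_0$ equal to $\lceil\eta^{-1}\ln N\rceil$ plus a large constant. Then $1\le\ln J=O(\ln N)$. ∎

### 4.2 Sharp integer programming guarantees

Draw an IP $\omega$ with at most $n$ binary variables from any distribution. Multiply its objective by $e^\theta$, where $\theta\in[0,1]$ has conditional density at most $\rho$. Let $\phi_\omega(u)$ be the cost of B&B on the unscaled IP at parameter $u\in[0,2]$. By Section 2.2, the dual of the scaled IP is $r\mapsto\phi_\omega(r+\theta)$.

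**Theorem 4.4.** *Fix $\alpha>0$, $p\in[1,\infty)$, $\rho\ge1$, and $\epsilon\in(0,1)$. Let the cap $\kappa=\kappa(n)$ satisfy $\kappa/n\to\infty$ and $\kappa\le2^{n/3}$. Consider the problems just described whose functions $\phi_\omega$ satisfy condition 3 of Definition 3.1 with $\gamma(j)=j^{-\alpha}$. As $n\to\infty$, the sample complexity of this family is*
$$(1+o(1))\,\frac{\ln n}{\epsilon\ln(1+\alpha p)}.$$
*The lower bound is attained with uniform $\theta$ and a single infeasible IP that has $O(n)$ variables, $O(n)$ constraints, and $O(n)$-bit coefficients.*

The upper bound follows from Theorem 4.1. For the lower bound, we make B&B compute the binary digits of
$$y(u)=\frac1{10}+\frac{39}{10\,(60e^u+1)},$$
and halt as soon as it sees a prescribed run of ones. On $[0,2]$ we have $0<y<1$ and $2^{-7}\le|y'|\le1$. We write $y_i(u)$ for the $i$-th binary digit of $y(u)$, using the terminating expansion when there are two.

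**Lemma 4.5.** *Let $0\le a_1<b_1\le a_2<b_2\le\dots\le a_K<b_K$ be integers, let $\kappa\ge2$, and let*
$$T_k=\{u\in[0,2]: y_i(u)=1\text{ for all }a_k<i\le b_k\}.$$
*There is an infeasible IP with $n'=2b_K+\lceil\log_2\kappa\rceil+1$ binary variables on which B&B at parameter $u\in[0,2]$ behaves as follows, under any node selection policy.*

- *If $k$ is the least index with $u\in T_k$, the full tree has exactly $4b_k+3$ nodes.*
- *If $u$ lies in no $T_k$, the full tree has at least $\kappa$ nodes.*

*The IP has $O(n')$ variables, $O(n')$ constraints, and $O(n')$-bit coefficients.*

Both statements are proved in Appendix A.2. We also show there that the random scale alone does not explain the logarithmic bound: without the approximability assumption, $\Omega(n/\ln n)$ samples are needed.

### 4.3 Sample complexity lower bound

The rate allows a dual to have about $j$ evenly spaced dips, each of width about $\gamma(j)^p/j$. A second dual with about $j/\gamma(j)^p$ dips has a dip inside each of these, whatever the two offsets are. A configuration procedure can therefore exploit one more training instance, per parameter, with each application of the map $j\mapsto j/\gamma(j)^p$.

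**Theorem 4.6.** *Let $m\ge1$ be an integer, let $\mu_0\ge3$, and define $\mu_{k+1}=\mu_k+\ell(\mu_k)+\ln(4m)$. Let $K$ be the number of indices $k\geq 0$ with $\mu_k<\ln t$, and suppose $G=\lfloor K/m\rfloor\ge1$. There is a $t$-admissible problem, with uniform offsets and costs in $\{0,1\}$, such that for every $N\ge dGm$,*
$$\Delta_N\ge\frac{dG(m-\sqrt m)}N-\gamma(e^{\mu_0})^p.$$

*Proof.* Let $n_k=e^{\mu_k}/8$ and $q_k=\gamma(e^{\mu_k})^p/(2m)$, so that $n_0\ge2$ and $n_{k+1}=2n_k/q_k\ge4n_k$. Let $Q_k$ be the set of reals $u$ such that the fractional part of $n_ku$ lies in $(0,q_k)$. We call its components *teeth*. The following facts are immediate.

- (a) $Q_k$ occupies at most a $2q_k$ fraction of any interval of length at least one.
- (b) The sets $Q_0,\dots,Q_k$ have at most $\sum_{h\le k}6n_h\le e^{\mu_k}$ endpoints in $[0,2]$.
- (c) Every interval of length at least $2/n_k$ contains a whole tooth of every translate of $Q_k$. That tooth has length $2/n_{k+1}$.

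Divide $\{0,\dots,Gm-1\}$ into $G$ groups of $m$ consecutive levels. The base instance $\omega$ is a uniformly random pair consisting of a coordinate $i\in[d]$ and a group. Let $\phi_\omega(u)=0$ if $u_i\in Q_k$ for some level $k$ in the group, and let $\phi_\omega(u)=1$ otherwise. The offset is uniform on $[0,1]^d$.

By (b), $\phi_\omega$ is a $t$-step function. Define $\psi_{j,\omega}$ in the same way, using only the levels with $e^{\mu_k}\le j$. By (b), it is a $j$-step function. Each omitted level has $2q_k\le\gamma(j)^p/m$, and at most $m$ levels are omitted. By (a), the problem is $t$-admissible. Fact (a) also gives $\mathbb E f_r(x)\ge1-\gamma(e^{\mu_0})^p$ for every $r$.

Now draw a sample, and let $N_\omega$ be the number of its instances with base $\omega$. Assign $\min\{N_\omega,m\}$ of them to distinct levels of their group. For each coordinate $i$, start with the interval $(0,1)$ and process the assigned instances for that coordinate in increasing order of level. For an instance with level $k$ and offset $\theta$, replace the current interval by a tooth of $Q_k-\theta_i$ inside it. This is always possible by (c). Choose $r_i$ in the final interval. Every assigned instance then has cost zero at $r$.

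When $N=dGm$, the variable $N_\omega$ has mean $m$ and variance at most $m$, so $\mathbb E\min\{N_\omega,m\}\ge m-\sqrt m$. This expectation only increases with $N$. The expected training cost at the chosen $r$ is thus at most $1-dG(m-\sqrt m)/N$, which proves the theorem. ∎

**Remark 4.7.** Both a decaying rate and the offsets are needed to get below order $\ln t$.

*One small error is not enough.* The proof of Theorem 4.6 does not use that $\gamma$ tends to zero. Take $\gamma\equiv\gamma_0<1/4$ and $m=4$. Every $\phi_\omega$ is within $\gamma_0$ of the constant one in $L^p(\mathcal P)$. Yet for large $t$, we have $\Delta_N\ge1/4$ at a sample size of order $d\ln t/(p\ln(1/\gamma_0))$.

*Without offsets, no rate is enough.* Let $d=1$, $\theta=0$, and $m=\lfloor\log_2t\rfloor-1$. Draw $\omega$ uniformly from $[m]$. Let $\phi_\omega(u)$ be the $\omega$-th binary digit of $u/\gamma(t)^p$ when $u<\gamma(t)^p$, and zero otherwise. This is a $t$-step function, and the zero function meets the required error for every $j<t$. For $N\le m/2$, some parameter has cost one on the sampled instances and zero on all others. Hence $\Delta_N\ge1/2$.

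## 5 Conclusions

For piecewise-constant duals with hyperplane boundaries and random offsets, we determined how far average-case approximation can replace uniform approximation. It reduces the dependence on the number of boundaries from $\ln t$ to the iteration count $H(t)$, and no further. For polynomial rates, this is an exponential improvement, and B&B attains the resulting bound, including its leading constant.

Our analysis treats the rate as given. We have not measured the $L^p$ rates of benchmark distributions, and doing so at fine scales appears difficult. It would be useful to find natural distributions over IPs for which a polynomial rate can be proved.

## A Additional details about learnability and average-case approximability (Section 4)

### A.1 Proofs about generalization guarantees (Section 4.1)

Fix a $t$-admissible problem and the quantities in Theorem 4.2. We may take $\psi_{j,\omega}=\phi_\omega$ for $j\ge t$. Write $g_{j,x}^*(r)=\psi_{j,\omega}(r+\theta)$.

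The offsets are used only through two consequences. First, for fixed $r\in\mathcal R$, the point $r+\theta$ has conditional density at most $2^d\rho$ with respect to $\mathcal P$. Hence
$$\mathop{\mathbb E}_x\left|f_x^*(r)-g_{j,x}^*(r)\right|^p\le2^d\rho\,\gamma(j)^p.\tag{3}$$
Second, a fixed $r$ lies on a hyperplane of $g_{j,x}^*$ with probability zero.

**The chain of approximations.** Let $\bar t$ be the least power of two that is at least $t$. For each integer $s\ge s_0$, let $J_s$ be the least power of two with $\gamma(J_s)\le e^{-s}$. Put $j_s=\min\{J_s,\bar t\}$ and $h_{s,x}=g^*_{j_s,x}$. By (3), for every $r$,
$$\left(\mathop{\mathbb E}_x|f_x^*(r)-h_{s,x}(r)|^p\right)^{1/p}\le(2^d\rho)^{1/p}e^{-s}.\tag{4}$$
Since $\gamma$ is positive, $J_s\to\infty$, so $h_{s,x}=f_x^*$ for all large $s$.

Call a level $s>s_0$ *active* if $j_s>j_{s-1}$. At all other levels, $h_{s,x}=h_{s-1,x}$. For active $s$, put
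$$L_s=\ln(j_s/2),\qquad c_s=(1-3\eta)ps,\qquad I_s=[L_s,L_s+c_s].$$
The number $j_s/2$ is a power of two with $J\le j_s/2<\min\{J_s,t\}$. In particular $\gamma(j_s/2)>e^{-s}$. Therefore
$$L_s\in[\ln J,\ln t)\qquad\text{and}\qquad c_s\ge(1-3\eta)\,\ell(L_s).\tag{5}$$

Let $A_{s,x}$ be the closure of $\{r\in\mathcal R:|h_{s,x}(r)-h_{s-1,x}(r)|>e^{-\eta s}\}$. Taking the closure adds only points on the hyperplanes of these two functions. By (4), the triangle inequality, and Markov's inequality, each fixed $v\in\mathcal R$ satisfies
$$\Pr_x[v\in A_{s,x}]\le2^d\rho\,(4e^{-s})^pe^{\eta ps}\le e^{-(1-2\eta)ps}.$$

Let $\zeta=\sum_{s>s_0}e^{-\eta s}\le e^{-\eta s_0}/\eta$. Let $Y_x(v)$ be the largest $c_s$ over active levels with $v\in A_{s,x}$, or zero if there is no such level. Then
$$\mathop{\mathbb E}_x e^{Y_x(v)}\le1+\sum_{s>s_0}e^{-\eta ps}\le e^\zeta.\tag{6}$$

**Lemma A.1 (Packing inequality).** *Let $\delta\in(0,1)$, $Z=2d+2N/\eta$, and $B=\zeta N+d\ln(4Z)+\ln(1/\delta)$. With probability at least $1-\delta$ over the sample, the following holds. For every $S\subseteq[N]$, all active levels $(s_i)_{i\in S}$ such that the sets $A_{s_i,x_i}$ have a common point, and every $\lambda\ge0$,*
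$$\sum_{i\in S}\operatorname{length}\left(I_{s_i}\cap[0,\lambda]\right)\le(1+\eta)\,d\lambda+B.$$

*Proof.* We first define the good event. For each $i\in[N]$ and each power of two $j\le\bar t$, create $j$ *slots* that hold the hyperplanes of $g^*_{j,x_i}$, leaving any unused slots empty. These slots have *owner* $i$ and *size* $j$. Add $2d$ slots of size one, with no owner, for the facets of $\mathcal R$. Give a slot of size $j$ the mass $j^{-1-\eta}$. The total mass is at most
$$2d+N\sum_{a\ge0}2^{-\eta a}\le Z.$$

Let $\tau$ be an ordered $d$-tuple of slots. Write $O(\tau)$ for its set of owners and $|\tau|$ for the product of its sizes. Call $\tau$ *proper* if its slots hold $d$ hyperplanes that meet in a single point $v_\tau\in\mathcal R$. Whether $\tau$ is proper, and the location of $v_\tau$, depend only on the instances in $O(\tau)$. Conditioning on these instances and applying (6) to the others gives
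$$\mathbb E\sum_{\tau\text{ proper}}|\tau|^{-1-\eta}\exp\Big(\sum_{i\notin O(\tau)}Y_{x_i}(v_\tau)\Big)\le Z^de^{\zeta N}.$$
By Markov's inequality, with probability at least $1-\delta$, every proper $\tau$ satisfies
$$\sum_{i\notin O(\tau)}Y_{x_i}(v_\tau)\le(1+\eta)\ln|\tau|+\zeta N+d\ln Z+\ln(1/\delta).\tag{7}$$

Assume (7), and fix $S$, the levels $s_i$, and $\lambda$. Indices with $L_{s_i}>\lambda$ contribute nothing, so we remove them from $S$. If none remain, there is nothing to prove.

Form the arrangement of the facets of $\mathcal R$ and the hyperplanes of $h_{s_i,x_i}$ and $h_{s_i-1,x_i}$ for $i\in S$. Each $A_{s_i,x_i}$ is a closed union of faces of this arrangement. Their intersection is nonempty, so it contains the closure of a face inside $\mathcal R$. That closure is a polytope and has a vertex. The vertex equals $v_\tau$ for a proper tuple $\tau$ of hyperplanes from this arrangement. In particular, $O(\tau)\subseteq S$.

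Every slot of $\tau$ has size at most $2e^\lambda$. Each $i\in O(\tau)$ owns at least one of these slots, and that slot has size at most $2e^{L_{s_i}}$. Hence
$$\ln|\tau|\le d\ln2+d\lambda-\sum_{i\in O(\tau)}(\lambda-L_{s_i}).$$
For $i\in S\setminus O(\tau)$ we have $Y_{x_i}(v_\tau)\ge c_{s_i}$. Substituting both facts into (7) gives
$$\sum_{i\in S\setminus O(\tau)}c_{s_i}+\sum_{i\in O(\tau)}(\lambda-L_{s_i})\le(1+\eta)d\lambda+B.$$
The length of $I_{s_i}\cap[0,\lambda]$ is $\min\{c_{s_i},\lambda-L_{s_i}\}$, so the lemma follows. ∎

*Proof of Theorem 4.2.* Assume the event of Lemma A.1 with $\delta=1/N$, and fix any $r\in\mathcal R$. Let $S$ be the set of indices $i$ such that $r\in A_{s,x_i}$ for some active $s$. Choose one such level $s_i$ for each $i\in S$.

Since $w$ is nonincreasing, (2) and (5) give $\int_{I_{s_i}}w\ge1-3\eta$. For $0<a<w(0)$, the set $\{w>a\}$ is an interval starting at zero. Call its length $\lambda(a)$, so that $\int_0^{w(0)}\lambda(a)\,da=\|w\|_1$. By Lemma A.1,
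$$(1-3\eta)|S|\le\sum_{i\in S}\int_{I_{s_i}}w=\int_0^{w(0)}\sum_{i\in S}\operatorname{length}\left(I_{s_i}\cap[0,\lambda(a)]\right)da\le(1+\eta)d\|w\|_1+Bw(0).$$

For $i\notin S$, telescoping along the chain gives $|f^*_{x_i}(r)-h_{s_0,x_i}(r)|\le\zeta$. For $i\in S$, this difference is at most one. The bound on $|S|$ holds for all $r$ simultaneously, so
$$\mathbb E\sup_r\frac1N\sum_{i=1}^N\left|f^*_{x_i}(r)-h_{s_0,x_i}(r)\right|\le\zeta+\frac{(1+\eta)d\|w\|_1+Bw(0)}{(1-3\eta)N}+\frac1N.$$

By (4) and the choice of $s_0$, the expectations of $f_x^*(r)$ and $h_{s_0,x}(r)$ differ by at most $e^{-(1-\eta)s_0}\le e^{-\eta s_0}$.

Finally, the functions $h_{s_0,x_1},\dots,h_{s_0,x_N}$ use at most $NJ$ hyperplanes in total. Their arrangement has at most $\sum_{k\le d}2^k\binom{NJ}k\le(2NJ+1)^d$ faces. By (1), the class $\{x\mapsto h_{s_0,x}(r):r\in\mathcal R\}$ has generalization error $O(\sqrt{d\ln(NJ)/N})$.

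Adding these three contributions proves the theorem, because $1-3\eta\ge1/4$ and $B/N=\zeta+O(d\ln(Nd/\eta)/N)$. ∎

### A.2 Proofs about integer programming guarantees (Section 4.2)

*Proof of Lemma 4.5.* Let $L=b_K$ and $q=\lceil\log_2\kappa\rceil$.

**The program.** The binary variables are:

- *pair variables* $z_i$ and $z_i'$ for $i\in[L]$, with $z_i'$ indexed before $z_i$;
- *padding variables* $\xi_1,\dots,\xi_q$;
- one further variable $z_*$.

For $z\in[0,1]$, let $\mathsf{up}(z)=\max\{0,2z-1\}$ and $\mathsf{dn}(z)=\max\{0,1-2z\}$, and let $\mathsf{fx}(z)=\mathsf{up}(z)+\mathsf{dn}(z)$. On $\{0,\frac12,1\}$, these functions indicate that $z=1$, that $z=0$, and that $z\ne\frac12$. Set $o_0=1$, and for $i\in[L]$ define
$$o_i=\max\{\mathsf{up}(z_i),\mathsf{up}(z_i')\},\qquad \delta_i=12+2^{-i}+\sum_{h<i}2^{-h}\,\mathsf{up}(z_h'),$$
$$\pi_i=\max\Big\{0,\ \max\big\{10\,\mathsf{up}(z_i),\ \delta_i-13+13\,\mathsf{dn}(z_i),\ 11\,\mathsf{fx}(z_i')\big\}-13+13\,o_{i-1}\Big\}.$$
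Note that $12<\delta_i<13$ and $0\le\pi_i<13$. Let $\mathsf{stop}$ be the maximum of the following quantities:
$$\mathsf{dn}(z_i),\ \mathsf{dn}(z_i')\quad(i\in[L]),\qquad 1+\sum_{a_k<i\le b_k}\big(\mathsf{up}(z_i')-1\big)\quad(k\in[K]),\qquad 1+\sum_{h=1}^q\big(\mathsf{fx}(\xi_h)-1\big).$$
With a continuous variable $\chi$, the IP is
$$\text{maximize }-30\chi\quad\text{subject to}\quad30\chi\ge\sum_{i=1}^L\pi_i+5\sum_{h=1}^q\mathsf{fx}(\xi_h),\qquad\mathsf{fx}(z_*)+\mathsf{stop}\le1.$$

Each nonlinear expression here is built from $\mathsf{up}$ and $\mathsf{dn}$ terms using constants, nonnegative linear combinations, and maxima. Replacing each maximum by a continuous variable that is at least each of its arguments gives an equivalent linear formulation. It has the stated size, and $\|c\|_1=30$.

**The relaxations.** These expressions are nondecreasing in the $\mathsf{up}$ and $\mathsf{dn}$ terms. So at any node, the feasibility and value of the relaxation are found by setting every free binary variable to $\frac12$. Then $\mathsf{stop}\in\{0,1\}$, and we call the node *stopped* if $\mathsf{stop}=1$. A node is infeasible exactly when it is stopped and $z_*$ is fixed.

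Every complete assignment is stopped, because it fixes all padding variables. The IP is therefore infeasible, and B&B discards only infeasible nodes. It follows that the full tree does not depend on the node selection policy.

**Stopped nodes.** Consider a stopped node at which $z_*$ is free and at most one pair variable is fixed to zero. Both children under $z_*$ are infeasible, so both of its gains exceed 30.

Every other variable has feasible children. A padding variable has gains 5. Fixing a variable of pair $i$ raises $\pi_i$ and $\pi_{i+1}$ by less than 13 each. It affects another term $\pi_h$ only through $\delta_h$, which matters only if $z_h=0$. This occurs for at most one $h$ and adds at most $\frac12$. All these gains are thus below 27. Hence B&B branches on $z_*$, and the node's subtree has exactly three nodes.

**The main path.** For $0\le i\le L$, define the node $\nu_i$ as follows. For each $h\le i$, it fixes $z_h=1$ if $y_h(u)=0$, and it fixes $z_h'=1$ if $y_h(u)=1$. It fixes nothing else. Thus $\nu_0$ is the root.

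Suppose $i\le L$ and $\nu_{i-1}$ is not stopped. At this node, $\pi_h\in\{10,11\}$ for $h<i$, and $\pi_h=0$ for $h\ge i$. Also $o_h=1$ exactly when $h<i$. The gains are as follows.

| Free variable | Gain when set to 1 | Gain when set to 0 |
|---|---|---|
| $z_i$ | $10$ | $\delta_i$ |
| $z_i'$ | $11$ | $11$ |
| a padding variable | $5$ | $5$ |
| the free variable of an earlier pair | less than $3$ | less than $3$ |
| a variable of a later pair, or $z_*$ | $0$ | $0$ |

Both scores are nondecreasing in each gain, and $\mathtt{score}_A$ is strictly increasing. So B&B chooses $z_i$ or $z_i'$. It chooses $z_i$ exactly when
$$10\,\delta_ie^u+\frac{50+\delta_i}6>121\,e^u+11,$$
which rearranges to $\delta_i-12>y(u)$. At this node, $\delta_i-12=\sum_{h<i}2^{-h}y_h(u)+2^{-i}$. The condition therefore says that $y_i(u)=0$. In either case, the child that sets the chosen variable to one is $\nu_i$, and the other child is stopped.

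**The size of the tree.** The node $\nu_i$ is stopped exactly when $u\in T_k$ for some $k$ with $b_k\le i$. Suppose $k$ is least with $u\in T_k$. The tree then consists of $\nu_0,\dots,\nu_{b_k-1}$ and $b_k+1$ subtrees of three nodes each, for a total of $4b_k+3$.

If there is no such $k$, B&B reaches $\nu_L$, which is not stopped. From there on, a free padding variable has gains 5 and every other free variable has gains below 3. No descendant is stopped until all padding variables are fixed. The tree therefore has at least $2^q\ge\kappa$ nodes. ∎

*Proof of Theorem 4.4.* **Upper bound.** An IP has at most $3^n$ subproblems. At each one, the difference between the scores of two variables is affine in $e^u$. It is therefore identically zero or vanishes at no more than one $u$. Between these at most $n^23^n$ points, the run of B&B does not change. The problem is thus $t$-admissible with $d=1$ and $t=n^23^n$. Since $\ln\ln t=\ln n+O(1)$, Theorem 4.1 gives the upper bound.

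**Lower bound.** Let $\beta=\alpha p$, and fix $\eta>0$ with $\epsilon+3\eta\le1$. Choose an integer $a_1\ge8$ with $2^{1-\beta(a_1+2)}\le\eta$, and define
$$b_k=a_k+\lceil\beta(a_k+2)\rceil+6+k,\qquad a_{k+1}=b_k+8.$$
Then $a_k=\Theta((1+\beta)^k)$. Let $K$ be the largest index with $b_K\le n/4$, so $K=\ln n/\ln(1+\beta)-O(1)$. For large $n$, the IP of Lemma 4.5 has at most $n$ binary variables. Let $\phi$ be its cost function, and let $\theta$ be uniform on $[0,1]$.

The set $T_k$ is the preimage under $y$ of a periodic union of intervals, with period $2^{-a_k}$ and interval length $2^{-b_k}$. Hence $T_1,\dots,T_k$ have at most $2^{a_k+2}$ endpoints in total. Since $|y'|\ge2^{-7}$,
$$\mathcal P(T_k)\le2^{6-(b_k-a_k)}\le2^{-k}\,2^{-\beta(a_k+2)}.\tag{8}$$

Let $\psi_j$ equal $\phi$ on the sets $T_k$ with $2^{a_k+2}\le j$, and let it equal one elsewhere. By Lemma 4.5, $\psi_j$ is a $j$-step function. It differs from $\phi$ only on the remaining sets $T_k$, whose total $\mathcal P$-measure is at most $j^{-\beta}$ by (8). So the approximability condition holds.

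Any subinterval of $[0,2]$ of length at least $2^{8-a_k}$ is mapped by $y$ onto an interval at least two periods long. Since $|y'|\le1$, it contains an interval inside $T_k$ of length at least $2^{-b_k}=2^{8-a_{k+1}}$.

Take a sample with offsets $\theta_1,\dots,\theta_N$, where $N\ge K$. Start with the parameter interval $[0,1]$. For $k=1,\dots,K$, apply the previous paragraph to the current interval shifted by $\theta_k$, and shift the resulting subinterval back. This produces a parameter $r$ with $r+\theta_k\in T_k$ for all $k\le K$. Each of these $K$ instances has cost at most $(n+3)/\kappa$, which is at most $\eta$ for large $n$.

On the other hand, (8) shows that the expected cost at every parameter is at least $1-2\sum_k\mathcal P(T_k)\ge1-\eta$. Therefore
$$\Delta_N\ge(1-\eta)\frac KN-\eta.$$
This exceeds $\epsilon$ at $N=\lfloor(1-\eta)K/(\epsilon+2\eta)\rfloor\ge K$. Letting $n\to\infty$ and then $\eta\to0$ completes the proof. ∎

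If approximability is not required, we may instead take $a_1=8$, $b_k=a_k+\lceil2\log_2n\rceil$, and $a_{k+1}=b_k+8$. Then $K=\Omega(n/\ln n)$ and $\sum_k\mathcal P(T_k)=O(1/n)$. The same argument shows that $\Omega(n/\ln n)$ samples are needed.

### A.3 Proof of Theorem 4.1

Write $H=H(t)$, $\ell_k=\ell(\lambda_k)$, and $F(\lambda)=\lambda+\ell(\lambda)$. In the convex case, choose $\lambda_0$ in the interior of a ray on which $\ell$ is convex. In the case $\ell(\lambda)=o(\lambda)$, we have $\lambda_{k+1}/\lambda_k\to1$, so for large $t$,
$$\ln\ell(\ln t)\le\ln\ln t\le\ln\lambda_H=o(H).\tag{9}$$

**Upper bound.** Suppose that for every large $t$ we have a nonincreasing weight $w$ that satisfies (2) on $[\lambda_0,\ln t)$ and has $w(0)\le1$. Fix a small $\eta>0$. Choose $s_0$ as in Theorem 4.2 and so large that $\ln J\ge\lambda_0$ and $2Ce^{-\eta s_0}/\eta\le\eta$. This choice does not depend on $t$. By Theorem 4.2, there is an $N_1$, also independent of $t$, such that for all $N\ge N_1$,
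$$\Delta_N\le\frac{1+\eta}{1-3\eta}\cdot\frac{d\|w\|_1}N+2\eta.$$
Since $H\to\infty$ and $\eta$ is arbitrary, it suffices to construct such weights with $\|w\|_1\le(2+o(1))H$ in general, and with $\|w\|_1\le(1+o(1))H$ in the two special cases.

*General and sublinear $\ell$.* Let $e_{-1}=0$ and $e_k=\lambda_k+2\ell_k$. Put $w=1/\ell_k$ on $[e_{k-1},e_k)$ for $0\le k<H$, and $w=0$ afterwards. If $\lambda\in[\lambda_k,\lambda_{k+1})$ with $k<H$, then $\ell(\lambda)\ge\ell_k$ and $w\ge1/\ell_k$ on $[\lambda,\lambda+\ell_k]$. So (2) holds. Since $e_k-e_{k-1}=2\ell_k-\ell_{k-1}$ for $k\ge1$,
$$\|w\|_1=O(1)+\sum_{k=1}^{H-1}\left(2-\frac{\ell_{k-1}}{\ell_k}\right)\le2H+O(1).$$
The inequality $1-\ell_{k-1}/\ell_k\le\ln(\ell_k/\ell_{k-1})$ also gives $\|w\|_1\le H+\ln\ell(\ln t)+O(1)$. By (9), this is $(1+o(1))H$ when $\ell(\lambda)=o(\lambda)$.

*Convex $\ell$.* Define $W(\lambda)=\lambda/\ell_0$ on $[0,\lambda_1]$. Extend it by the rule $W(F(\lambda))=W(\lambda)+1$ for $\lambda\ge\lambda_0$. The result is continuous and increasing.

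The inverse $F^{-1}$ is increasing and concave with slopes at most one, so $W$ is concave on $[0,\lambda_2]$. If $W$ is concave on $[\lambda_{k-1},\lambda_{k+1}]$, then $W=1+W\circ F^{-1}$ is concave on $[\lambda_k,\lambda_{k+2}]$. These intervals overlap, so $W$ is concave everywhere.

Let $w$ be the right derivative of $W$ on $[0,\lambda_{H+1})$, and let $w=0$ afterwards. Then (2) holds with equality, $w(0)=1/\ell_0\le1$, and $\|w\|_1=W(\lambda_{H+1})=H+O(1)$.

**Lower bound.** Fix $\eta>0$ with $\epsilon+3\eta\le1$. Let $m=\lceil\eta^{-2}\rceil$ and $c=\ln(4m)$. Choose $k_0$ so large that $\mu_0=\lambda_{k_0}$ satisfies
$$\mu_0\ge3,\qquad\gamma(e^{\mu_0})^p\le\eta,\qquad\ell(\mu_0)\ge c/\eta.$$
In the convex case, also require that $\ell$ has slope at least some $\sigma>0$ on $[\mu_0,\infty)$. This is possible because $\ell$ is unbounded.

Apply Theorem 4.6 with $N=\lfloor(1-\eta)dGm/(\epsilon+2\eta)\rfloor\ge dGm$. It gives $\Delta_N\ge\epsilon+\eta$. Hence
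$$N^*(\epsilon,t)\ge\frac{(1-\eta)\,d\,(K-m)}{\epsilon+2\eta}.\tag{10}$$
It remains to compare $K$, which counts steps of $F+c$, with $H$, which counts steps of $F$.

*General $\ell$.* For $\mu\ge\mu_0$, we have $F(\mu)+c\le F(F(\mu))$. By induction, $\mu_k\le\lambda_{k_0+2k}$. So $K\ge(H-k_0)/2$.

*Convex $\ell$.* Choose $k_1$ with $\lambda_{k_1}\ge\mu_0+c/\sigma$. For $\mu\ge\mu_0$, we have $F(\mu+c/\sigma)\ge F(\mu)+c+c/\sigma$. By induction, $\lambda_{k_1+k}\ge\mu_k+c/\sigma$. So $K\ge H-k_1$.

*Sublinear $\ell$.* Let $V(\lambda)=\int_{\mu_0}^\lambda du/\ell(u)$. Each step from $\mu_k$ to $\mu_{k+1}$ increases $V$ by at most $1+\eta$. Each step from $\lambda_k$ to $\lambda_{k+1}$ increases it by at least $\ell_k/\ell_{k+1}\ge1-\ln(\ell_{k+1}/\ell_k)$. Since $\mu_K\ge\ln t>\lambda_{H-1}$, equation (9) gives
$$(1+\eta)K\ge V(\lambda_{H-1})\ge H-1-k_0-\ln\ell(\ln t)=(1-o(1))H.$$

In each case, substitute the bound on $K$ into (10), let $t\to\infty$, and then let $\eta\to0$. ∎
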